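\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,algorithm,algpseudocode}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\simple}{\textsc{Simple}\xspace}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Reconstruction of geometric random graphs\\ in two rounds of distance queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \simple algorithm reconstructs a hidden graph from two rounds of distance queries. Stegehuis and Weedage showed that on a geometric random graph with connection radius $r\sim n^k$, $3/20\le k<1/2$, it uses $\tilde O(n^{2k+1})$ queries, roughly the number of edges. We determine how far this can be improved within two rounds. On the two-dimensional torus, for every fixed $0<k<1/2$, the number of queries needed to reconstruct the graph with high probability in two rounds is $n^{k+1}$, up to polylogarithmic factors. We also find the trade-off between the rounds. After a first round of $\sigma n$ queries, with $\operatorname{polylog}(n)\le\sigma\le r/\operatorname{polylog}(n)$, a second round of $\tilde\Theta(nr^2/\sigma)$ queries is necessary, and it is sufficient if the first round is that of \simple. The lower bound holds for all randomized two-round algorithms. The upper bound counts queries only, not running time.
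\end{abstract}

\section{Introduction}
Must one ask about every edge of a spatial network in order to learn it? In the \emph{graph reconstruction problem}, the nodes of a graph are known and its edges are hidden. An oracle returns the length of a shortest path between any two nodes, and the aim is to find the edges with few queries. When a network is measured, many probes can be sent at once, but a probe that depends on an earlier answer has to wait for it. The number of \emph{rounds} of queries therefore matters too.

The \simple algorithm of Mathieu and Zhou \cite{MZ} uses two rounds. It first queries the distances from a few random \emph{seeds} to all nodes. It then queries every pair that these distances do not rule out as an edge by the triangle inequality. Stegehuis and Weedage \cite{SW} analyzed \simple on geometric random graphs (GRGs) with connection radius $r\sim n^k$. They obtained $\tilde O(n^{2k+1})$ queries for $3/20\le k<1/2$ and $\tilde O(n^{3/2-4k/3})$ queries for $0<k<3/20$.\footnote{A tilde hides factors polylogarithmic in $n$.} Since \simple queries all $\Theta(n^{2k+1})$ edges, the first bound is essentially tight for this algorithm. This leaves open what other algorithms can do with the same two rounds.

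In this paper we answer that question in the model of \cite{SW}, for all $0<k<1/2$. Every two-round algorithm needs $\tilde\Omega(n^{k+1})$ queries. Conversely, the first round of \simple followed by a different second round reconstructs the graph with $\tilde O(n^{k+1})$ queries, when computation is unrestricted. The two-round complexity is thus the geometric mean of the number of nodes and the number of edges.

The exponent has a short explanation. With $\sigma$ queries per node, one can hope to locate each node relative to its surroundings up to an error $\delta\approx r/\sigma$. This leaves undecided the roughly $nr\delta$ pairs whose distance is within $\delta$ of $r$, and the two costs balance at $\sigma\approx r$. The difficulty is that almost all first-round queries join distant nodes. For such nodes, the estimate of \cite{DDHM} relating graph distance to Euclidean distance has an error of order $\sqrt n/r^{4/3}$, apart from rounding. This exceeds the required precision when $k<3/8$, and exceeds $r$ itself when $k<3/14$. We have to show that these fluctuations neither carry much extra information nor destroy the information that we need.

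Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} states the results. Section~\ref{sec:paths} collects facts about shortest paths. We prove the lower bound in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}.

\section{Related work}\label{sec:related}
\paragraph{Graph reconstruction algorithms.}
Connected graphs of bounded degree can be reconstructed with $\tilde O(n^{3/2})$ distance queries \cite{KMZ}, recently improved to $n^{4/3+o(1)}$ \cite{BG}. These bounds do not apply to polynomial degrees. Krivelevich and Zhukovskii \cite{KZ} studied adaptive and non-adaptive reconstruction of $G(n,p)$. Their lower bounds use pairs whose adjacency can be changed without affecting any answer, and our critical pairs are a geometric version of this idea. The closest work is \cite{SW}. We know of no better two-round algorithm for GRGs, and of no earlier lower bound for GRGs that takes rounds into account.

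\paragraph{Graph embedding.}
The positions of the nodes of a GRG can be estimated from its full adjacency matrix \cite{DMM,DDHM}. We take from \cite{DDHM} the idea of measuring distances by counting the nodes in a lens. Locating one node of a known GRG by distance queries is studied in \cite{LMP}.

\paragraph{Shortest paths.}
Graph distance and Euclidean distance are compared in \cite{DMPP,DDHM}, and Lemma~\ref{lem:walk} is a crude form of those results. Lemmas~\ref{lem:mart} and~\ref{lem:far} adapt the martingale method of Kesten \cite{Kesten} and the straightness argument of Howard and Newman \cite{HN} from first-passage percolation; see \cite{LV} for GRGs. We need versions that improve as $r$ grows. Our hubs are modelled on portals \cite{Arora} and transit nodes \cite{BFSS}.

\section{Model and main results}\label{sec:model}
The nodes of $\mathcal G(n,r)=(V,E)$ form a Poisson point process (PPP) $\Phi$ of intensity $1$ on the torus $[0,\sqrt n]^2$. Two nodes $u,v$ are adjacent when their Euclidean distance $|u-v|$ is at most $r$. A query $\{u,v\}$ returns the graph distance $d_G(u,v)$. The nodes are labelled in uniformly random order, so given $|V|$ their positions are independent and uniform. An algorithm knows $n$, $r$ and the labels, and has unlimited computing power.

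\begin{definition}[two-round algorithm]
A two-round algorithm chooses a set of queries and receives the answers. It then chooses a second set of queries, receives the answers, and outputs an edge set. It may be randomized.
\end{definition}

\begin{theorem}\label{thm:lower}
Let $r\sim n^k$ with $0<k<1/2$. There is a constant $c>0$ such that the following holds for $1\le\sigma\le r/\log^9n$. A two-round algorithm that makes at most $\sigma n$ queries in the first round and at most
\[
\frac{c\,nr^2}{\sigma\log^4n}
\]
queries in the second round reconstructs $\mathcal G(n,r)$ with probability $o(1)$.
\end{theorem}

Algorithm~\ref{alg} matches this bound. A \emph{placement} assigns a point of the torus to every node. Definition~\ref{def:typical} lists four properties that make a placement \emph{typical}, and $C_0$ is the constant of Lemma~\ref{lem:rigid}.

\begin{algorithm}
\caption{\textsc{Fit}$(V,\sigma)$}\label{alg}
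\begin{algorithmic}[1]
\State Make each node a seed independently with probability $\lambda_s=\sigma/n$.
\State Query $\{s,v\}$ for every seed $s$ and every $v\in V$. \Comment{round one}
\State Choose a typical placement $Y$ whose graph gives the same answers. Stop if none exists.
\State Query all pairs whose distance in $Y$ is within $C_0r\log^2n/\sigma$ of $r$. \Comment{round two}
\State \Return the edge set of $Y$, corrected on these pairs.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $r\sim n^k$ with $0<k<1/2$, and let $\log^4n\le\sigma\le r/\log^6n$. With high probability, Algorithm~\ref{alg} reconstructs $\mathcal G(n,r)$ using $O(\sigma n)$ queries in the first round and $O(nr^2\log^2n/\sigma)$ queries in the second round.
\end{theorem}

Taking $\sigma$ as large as each theorem allows gives the total complexity.

\begin{corollary}
Let $r\sim n^k$ with $0<k<1/2$. The number of queries needed to reconstruct $\mathcal G(n,r)$ with high probability in two rounds is at least $nr/\log^9n$ and at most $O(nr\log^8n)$.
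\end{corollary}

The proof of Theorem~\ref{thm:lower} has two parts.
\begin{enumerate}
\item There are $\Omega(n)$ pairs at distance $r\pm O(1/r)$ whose adjacency affects no other graph distance. Almost all of them must be queried (Lemma~\ref{lem:critical}).
\item The first-round answers can be computed from the positions rounded to precision about $r/\sigma$, together with $o(n)$ further bits (Lemma~\ref{lem:list}). This is too little information to find those pairs.
\end{enumerate}
For Theorem~\ref{thm:upper} we show that, from every direction, the boundary of a graph ball around some seed passes close to each node (Lemma~\ref{lem:seeds}). Three such boundaries enclose a small triangle. The number of nodes inside it tells us how far the node is from each boundary (Lemma~\ref{lem:rigid}).

Throughout, $n$ is large. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly in its parameters, so that we may take union bounds over polynomially many such events. We also use the Mecke formula \cite{LP}: the expected number of ordered pairs of nodes with a given property is the integral over $(a,b)$ of the probability that $(a,b)$ has the property in $\Phi\cup\{a,b\}$.

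\section{Shortest paths in geometric random graphs}\label{sec:paths}
We work in the plane, within distance $O(\sqrt n)$ of the origin, and identify a configuration on the torus with its periodic extension. A \emph{walk} between two points $a,b$ is a sequence $a=v_0,\dots,v_T=b$ whose hops have length at most $r$ and whose interior points are nodes. Let $D(a,b)$ be the least number of hops of such a walk.

A point set is \emph{$\eta$-dense} if it meets every rectangle with sides $\eta/2$ and $\sqrt{r\eta}/2$, in any orientation, within distance $n$ of the origin. We put
\[
\gamma=r^{-1/3}\log^2n
\]
and write \emph{dense} for $\gamma$-dense. For $\gamma\le\eta<r$, a PPP of intensity $\lambda$ is w.o.p.\ $\eta$-dense if $\lambda\eta^{3/2}r^{1/2}\ge\log^2n$. Indeed, each such rectangle contains one of polynomially many fixed rectangles with a quarter of its area. In particular, $\Phi$ is w.o.p.\ dense.

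\begin{lemma}\label{lem:walk}
If a set $H$ of nodes is $\eta$-dense and $|a-b|\le t(r-\eta)$, then there is a walk from $a$ to $b$ with $t$ hops, each of length at most $r-\eta/4$. Its interior points belong to $H$ and lie within distance $r$ of the segment $ab$.
\end{lemma}
\begin{proof}
Divide the segment into $t$ equal parts. Centre a rectangle at each division point, with its short side parallel to the segment, and choose a point of $H$ in it. The squared length of a hop is at most $(r-\eta/2)^2+r\eta/4\le(r-\eta/4)^2$.
\end{proof}

For dense $\Phi$ it follows that
\begin{gather}
|a-b|/r\le D(a,b)\le\lceil|a-b|/(r-\gamma)\rceil,\label{eq:euclid}\\
|D(a,b)-D(a,b')|=O(1+|b-b'|/r).\label{eq:lip}
\end{gather}
Let $S$ be a rectangle of area $|S|$ with a side of length at least $r$ parallel to a unit vector $e$. Shifting $S$ along $e$ exchanges a strip at one end for a strip at the other. So for $|\Delta|\le r$, \eqref{eq:lip} gives
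\begin{equation}\label{eq:shift}
\frac1{|S|}\int_S\big(D(a,b+\Delta e)-D(a,b)\big)\,db=O(|\Delta|/r).
\end{equation}
When we take expectations for a planar PPP, we cap $D$ at the upper bound in \eqref{eq:euclid}. This changes nothing for dense $\Phi$. By symmetry, $\E D(a,b)=g(|a-b|)$ for a function $g$, and $g$ inherits \eqref{eq:euclid}--\eqref{eq:shift}.

The next lemma lets us repair a shortest walk after a thin strip has been cut out of the plane.

\begin{lemma}\label{lem:block}
There is an absolute integer constant $m\ge10$ with the following properties. Let $\Phi$ be dense, let $v_0,\dots,v_T$ be a shortest walk with $T\ge2m$, and let the unit vector $e$ be within $50^\circ$ of $v_T-v_0$. For $y\in\mathbb R$, let $i$ be the first index with $\ip{v_i}{e}\ge y$, or $i=T$ if there is none. Put $p=\max\{0,i-2m\}$ and $q=\min\{T,i+2m\}$, and call $v_p,\dots,v_q$ the \emph{block at $y$}.
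\begin{enumerate}
\item[(a)] $\ip{v_{j'}-v_j}{e}\ge(j'-j)r/2$ whenever $j'-j\ge m$.
\item[(b)] $\ip{v_j}{e}<y-5r$ for $0<j\le p$, and $\ip{v_j}{e}>y+5r$ for $q\le j<T$. Moreover, $p=0$ if $y\le\ip{v_0}{e}$, and $q=T$ if $y\ge\ip{v_T}{e}-r$.
\item[(c)] $|v_q-\Delta e-v_p|\le(q-p)\big(r-\Delta/(16m)\big)$ for $0\le\Delta\le r$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:euclid}, the chord of a subwalk with $t$ hops has length at least $(t-1)(r-\gamma)$. Take a subwalk with $t\ge2$ hops inside one with $t'\le2t$ hops, and let $\theta$ be the angle between their chords. Projecting onto the outer chord gives
\[
(1-\cos\theta)(t-1)(r-\gamma)\le t'r-(t'-1)(r-\gamma),
\]
so $\theta=O(t^{-1/2}+\sqrt{\gamma/r})$. Doubling $O(\log n)$ times, we find that the chord of any subwalk with $t$ hops is within angle $O(t^{-1/2})+o(1)$ of $v_T-v_0$. This proves (a) for large $m$. Part (b) follows by comparing $v_j$ with $v_{i-1}$ or $v_i$ using (a).

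For (c), let $t=q-p\in[2m,4m]$. By (a), the square of the left side is at most $t^2r^2-\Delta tr+\Delta^2\le(tr-\Delta/4)^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
All our estimates are uniform over algorithms, so we may fix the random bits and assume that the algorithm is deterministic. We first identify pairs that it has to query.

\begin{definition}[critical pair]
A node pair $\{u,v\}$ is \emph{marginal} if $\big||u-v|^2-r^2\big|\le1$. It is \emph{critical} if in addition
\begin{enumerate}
\item[(i)] no third node has distance in $[r-2/r,r+2/r]$ from $u$ or from $v$;
\item[(ii)] every third node adjacent to one of $u,v$ has a common neighbour outside $\{u,v\}$ with the other.
\end{enumerate}
\end{definition}
By (i), distinct critical pairs are disjoint.

\begin{lemma}\label{lem:critical}
There is a constant $c_1>0$ such that with high probability there are at least $2c_1n$ critical pairs. For any algorithm and any $M>0$, the probability that the output is correct while at least $M$ critical pairs are not queried is at most $1/M$.
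\end{lemma}
\begin{proof}
Add a marginal pair $u,v$ to $\Phi$. For $1/r\le x\le 2r$, the cap
\[
K(x)=\{z:|z-v|\le r,\ |z-u|\ge2r-x\}
\]
has area $O(x^{3/2}r^{1/2})$. If $z$ is within distance $r$ of $v$ and outside $K(x)$, then the lens of points within distance $r$ of both $z$ and $u$ has area $\Omega(x^{3/2}r^{1/2})$.

Let $A$ be a large constant. Let $U$ consist of $K(Ar^{-1/3})$, the same cap with $u$ and $v$ exchanged, and the two annuli in (i), which have area $8\pi$ each. The set $U$ has bounded area, so with probability $\Omega(1)$ it contains no third node. Condition on this. Each of the lenses above either has area $\Omega(r^2)$ or misses both caps. Hence the expected number of nodes violating (ii) is at most
\[
o(1)+\sum_{i\ge0}O\big((2^iA)^{3/2}\big)\exp\big(16\pi-\Omega((2^iA)^{3/2})\big),
\]
which is below $1/2$ for large $A$. So the pair is critical with probability $\Omega(1)$. By the Mecke formula, the expected number of critical pairs is $\Omega(n)$.

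Cut the torus into squares of side $\Theta(r)$, and count in each square the nodes that belong to a critical pair. Each count has second moment $O(r^4)$ and is independent of all but $O(1)$ others. Their sum has variance $O(nr^2)=o(n^2)$, and Chebyshev's inequality gives the first claim.

To \emph{flip} a marginal pair with labels $u<v$, move $v$ along the ray from $u$ so that $|u-v|^2-r^2$ is replaced by its negative. This is a measure-preserving involution on placements, and it moves $v$ by at most $2/r$. If the pair is critical, then by (i) only the adjacency of $u$ and $v$ changes. By (ii), a shortest path between any other pair can avoid the edge $uv$, so no other graph distance changes.

Consider the event that the output is correct and $\{u,v\}$ is critical and not queried. The flip maps it into the event that the output is wrong on exactly the pair $\{u,v\}$. These latter events are disjoint, so the probabilities of the former sum to at most $1$. Markov's inequality completes the proof.
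\end{proof}

Since the labels are random, Lemma~\ref{lem:critical} also shows that a one-round algorithm that succeeds with high probability queries a fraction $1-o(1)$ of all pairs.

Next we bound what the first round reveals. In this section we put
\[
\delta=\frac r{\sigma\log^4n},\qquad\text{so that}\qquad\log^5n\le\delta\le\frac r{\log^4n}.
\]
Cut the torus into equal square \emph{cells} of side between $\delta/2$ and $\delta$, and let $\bar u$ be the centre of the cell of $u$. For dense $\Phi$, by \eqref{eq:euclid},
\[
\hat d(u,v):=\left\lceil\frac{|\bar u-\bar v|+2\delta}{r-\gamma}\right\rceil\ge d_G(u,v).
\]
A \emph{list} $\mathcal L$ consists of at most $n/\log^2n$ node pairs, each with an integer weight in $[1,n]$. Give every other pair the weight $\hat d$, and let $d_{\mathcal L}$ be the shortest-path distance in this weighted complete graph. It depends only on the list and the cells of the nodes.

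\begin{lemma}\label{lem:list}
With high probability there is a list $\mathcal L$ such that $d_{\mathcal L}=d_G$ on all pairs queried in the first round.
\end{lemma}

To prove this, we route shortest paths through a sparse set of nodes. Call each node a \emph{hub} independently with probability $\lambda_h=\delta^{-3/2}r^{-1/2}\log^2n$. The hubs are w.o.p.\ $20\delta$-dense. Choose $\ell_0\in[40mr,80mr)$ so that $\sqrt n/\ell_0$ is a power of two, and let $\ell_i=2^i\ell_0\le\sqrt n$. The \emph{lines of order $i$} are the horizontal and vertical lines at multiples of $\ell_i$. The lines of order $0$ cut the torus into \emph{tiles}.

\begin{definition}[links and regular pairs]
Two hubs form a \emph{link} if, for some $i$, they are at most $7\ell_i$ apart and each is within distance $\ell_0$ of a line of order $i$. A node pair $\{a,b\}$ is \emph{regular} if $d_G(a,b)=\hat d(a,b)$, or if some shortest path from $a$ to $b$ has interior hubs $h_0,\dots,h_K$, in this order, such that $\hat d(a,h_0)=\hat d(h_K,b)=1$ and each $\{h_j,h_{j+1}\}$ is a link.
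\end{definition}

\begin{lemma}\label{lem:regular}
Fix a point $a$ and a tile $B$. Let $b$ be uniform in $B$, and add $a$ and $b$ to $\Phi$. Then $\{a,b\}$ is irregular with probability $O(\delta\log n/r)$.
\end{lemma}
\begin{proof}
If $\Phi$ is dense, then $d_G(a,b)$ equals the value of $D$ for a periodic copy of $b$ within distance $0.72\sqrt n$ of $a$. Only $O(1)$ copies of $B$ come this close to $a$. We fix one, call it $B$ again, and bound the probability that $d_G(a,b)=D(a,b)$ and the pair is irregular.

Suppose that $B$ is within distance $100\ell_0$ of $a$. Then $\hat d(a,b)\le\lceil(|a-b|+5\delta)/r\rceil$. This is at most $D(a,b)$ unless $|a-b|$ is within $5\delta$ of a multiple of $r$, which has probability $O(\delta/r)$.

Otherwise some coordinate direction, say $e=(1,0)$, is within $46^\circ$ of $b-a$ for all $b\in B$. Round the first coordinates $a_1,b_1$ to the nearest multiples of $\ell_0$. Split the interval between these multiples into $K=O(\log n)$ dyadic intervals, each of the form $[j\ell_i,(j+1)\ell_i]$. Let $y_1<\dots<y_{K-1}$ be the inner endpoints, and put $y_0=a_1$ and $y_K=b_1$. Consecutive $y_j$ differ by at least $\ell_0/2$.

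Call a walk from $a$ to $b$ \emph{admissible} if
\begin{itemize}
\item it visits hubs $h_0,\dots,h_K$ in order, with $h_j$ within $\ell_0/5$ of the vertical line at $y_j$;
\item its first and last hops are $ah_0$ and $h_Kb$, and both have length at most $r-5\delta$.
\end{itemize}
If $\Phi$ is dense and an admissible walk has $D(a,b)=d_G(a,b)$ hops, then $\{a,b\}$ is regular. Indeed, $\hat d=1$ on the first and last hops. If the dyadic interval between $h_j$ and $h_{j+1}$ has length $\ell_i$, then both hubs are within $\ell_0$ of a line of order $i$, and Lemma~\ref{lem:block}(a) gives $|h_j-h_{j+1}|\le\max\{mr,2(\ell_i+2\ell_0)\}\le7\ell_i$.

By \eqref{eq:euclid}, the existence of an admissible walk with $D(a,b)$ hops depends only on the nodes in an ellipse of diameter less than $\sqrt n$. We may therefore compute its probability for a planar PPP. Let $D^{\rm adm}\ge D(a,b)$ be the least number of hops of an admissible walk, capped at $n$.

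Choose $\Lambda=O(\delta\log n)$, not depending on $b$, such that $\Delta:=\Lambda/(K+1)\ge320m\delta$. Take a planar PPP $\Phi^*$ with hubs, and delete the strips
\[
y_j+j\Delta<z_1<y_j+(j+1)\Delta,\qquad j=0,\dots,K.
\]
Close the gaps by translating the remaining pieces to the left. The result is again a PPP with hubs, and we take it as $\Phi$. The point $a$ stays fixed and $b+\Lambda e$ moves to $b$.

Suppose that $\Phi^*$ is dense and the hubs of $\Phi$ are $20\delta$-dense. Take a shortest walk from $a$ to $b+\Lambda e$ in $\Phi^*$, and consider its blocks at $y_j+j\Delta$. These are disjoint because $\ell_0/2\ge20mr$. By Lemma~\ref{lem:block}(b), the first block starts the walk and the last block ends it. The part between two consecutive blocks lies between the two corresponding strips, so it survives as a translate in $\Phi$. By Lemmas~\ref{lem:block}(c) and~\ref{lem:walk}, we can replace each block by a walk through hubs of $\Phi$ with the same number of hops, all of length at most $r-5\delta$. The hubs used for block $j$ lie within $(2m+3)r\le\ell_0/5$ of the vertical line at $y_j$. The new walk is admissible, and hence
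\[
\E D^{\rm adm}\le g(|b+\Lambda e-a|)+n^{-\omega(1)}.
\]
Since $D^{\rm adm}-D(a,b)$ is a non-negative integer,
\[
\P\big(D^{\rm adm}\ne D(a,b)\big)\le g(|b+\Lambda e-a|)-g(|b-a|)+n^{-\omega(1)}.
\]
By \eqref{eq:shift}, the average of the right side over $b\in B$ is $O(\Lambda/r)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:list}]
The points within $\ell_0$ of a line of order $i$ have area $O(n\ell_0/\ell_i)$. For each of them, the possible partners in a link of that order lie in $O(\ell_i/\ell_0)$ tiles. There are $O(\log n)$ orders. By Lemma~\ref{lem:regular} and the Mecke formula, the expected number of irregular links is
\[
O\Big(\lambda_h^2\,nr^2\log n\cdot\frac{\delta\log n}r\Big)=O\Big(\frac{n\log^6n}{\delta^2}\Big)=O\Big(\frac n{\log^4n}\Big).
\]
Likewise, the expected number of all irregular pairs is $O(n^2\delta\log n/r)$. Given the unlabelled configuration, each first-round query is a uniformly random pair. On the event $|V|\ge n/2$, the expected number of irregular first-round queries is therefore $O(\sigma n\delta\log n/r)=O(n/\log^3n)$.

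With high probability, then, $\Phi$ is dense and the irregular links and irregular first-round queries, weighted by $d_G$, form a list $\mathcal L$. Every weight is at least $d_G$, so $d_{\mathcal L}\ge d_G$. We prove equality for all links and first-round queries by induction on $d_G$. It is immediate for listed pairs and for pairs with $d_G=\hat d$. Any other such pair has a shortest path that splits into two edges of weight $1$ and some links with smaller $d_G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The algorithm makes at most $Q=\sigma n+cnr\delta\le2cnr\delta$ queries in total. Condition on $|V|$, which we may assume is at most $2n$, and on the cells of all nodes. The positions are then independent and uniform in their cells. An annulus of radius $r$ and width $O(1/r)$ meets a cell in area $O(\delta/r)$. So any fixed pair is marginal with probability at most $C/(r\delta)$ for a constant $C$, independently for disjoint pairs.

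There are $e^{o(n)}$ lists. For each list $\mathcal L$, consider the set of all queries that the algorithm makes if the first round is answered by $d_{\mathcal L}$. Under our conditioning this set is fixed. Let $M=\lceil c_1n\rceil$. The probability that one of these sets contains $M$ disjoint marginal pairs is at most
\[
e^{o(n)}\Big(\frac{eQ}M\cdot\frac C{r\delta}\Big)^M\le e^{o(n)}\Big(\frac{2eCc}{c_1}\Big)^M=o(1)
\]
for small $c$. By Lemma~\ref{lem:list}, with high probability the algorithm therefore queries at most $c_1n$ critical pairs. By Lemma~\ref{lem:critical}, it leaves at least $c_1n$ of them unqueried with high probability, and is correct with probability $o(1)$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}
In this section we put
\[
\delta=\frac{r\log^2n}\sigma,\quad w=\sqrt{r\delta},\quad R=\frac{\sqrt n}{100},\quad\alpha=\frac{\log^3n}{r^{2/3}},\quad\beta=\frac{\log^3n}r.
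\]
Then $\log^8n\le\delta\le r/\log^2n$ and $\delta\log n\le w\le r/\log n$.

\subsection{The boundary of a graph ball}
Let $\Phi$ be dense, and let $s,x$ be points with $|s-x|=\Theta(\sqrt n)$. We use the following unrounded version of $rD(s,x)$:
\[
\phi_s(x)=\min\{rD(s,v)+|v-x|:\ v\text{ a node},\ |v-x|\le2r\}.
\]
A minimizer within distance $r$ of $x$ can be replaced by its predecessor on a shortest walk from $s$. So some minimizer has $|v-x|>r$. We call a shortest walk from $s$ to this node a \emph{route} from $s$ to $x$.

\begin{lemma}\label{lem:phase}
Under these assumptions the following hold.
\begin{enumerate}
\item[(a)] $\phi_s(x)\le rD(s,x)$. If $\phi_s(x)\le tr-3\gamma$ for an integer $t$, then $D(s,x)\le t$.
\item[(b)] $|s-x|\le\phi_s(x)\le rD(s,v)+(1+2\gamma/r)|v-x|$ whenever $v$ is a node or $v=s$.
\item[(c)] For every point $v$ of a route from $s$ to $x$, the vector $v-x$ is within angle $\alpha$ of $s-x$.
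\item[(d)] Let $\theta=(x-s)/|x-s|$ and $y=x+a\theta+b\theta^\perp$, with $|y-x|\le|s-x|/10$. Put $\rho=r+|y-x|$. Then
\[
\phi_s(y)=\phi_s(x)+a+O(b^2/\rho+\alpha^2\rho).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part of (a), take $v$ to be the last node before $x$ on a shortest walk. For the second, apply \eqref{eq:euclid} to a minimizer and $x$.

The lower bound in (b) is the triangle inequality, and the upper bound is clear if $|v-x|\le2r$. Otherwise, mark points at spacing $r-\gamma$ from $v$ towards $x$, until the $j$-th is at a distance $L\in(r/2,3r/2]$ from $x$. Choose nodes near them as in Lemma~\ref{lem:walk}. The last node is within $L+\gamma$ of $x$. Thus $\phi_s(x)\le rD(s,v)+|v-x|+(j+1)\gamma$, and $j+1\le2|v-x|/r$.

Let $v_0,\dots,v_T$ be a route. By (b),
\begin{equation}\label{eq:route}
|v_i-x|\le r(T-i)+|v_T-x|=\phi_s(x)-ri\le(1+2\gamma/r)|v_i-x|.
\end{equation}
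For $j<i$ this gives $|v_j-v_i|+|v_i-x|\le(1+2\gamma/r)|v_j-x|$. If $|v_j-x|\le4|v_i-x|$, the angle between $v_i-x$ and $v_j-x$ is therefore $O(\sqrt{\gamma/r})$. By \eqref{eq:route} and $|v_T-x|>r$, we reach $s$ from any $v_i$ in $O(\log n)$ such steps. This proves (c).

For (d), choose $i$ with $3\rho\le|v_i-x|\le4\rho$. By (c), $x-v_i=a'\theta+b'\theta^\perp$ with $a'\ge2\rho$ and $|b'|\le4\alpha\rho$. Hence
\[
|y-v_i|\le a'+a+\frac{(b'+b)^2}{2\rho}\le|x-v_i|+a+O(b^2/\rho+\alpha^2\rho).
\]
The upper bound now follows from (b), \eqref{eq:route} and $\gamma/r\le\alpha^2$. For the lower bound, exchange $x$ and $y$. This turns $\theta$ by $O(|b|/\rho)$, so the coordinates of $x-y$ become $-a+O(b^2/\rho)$ and $O(|b|)$.
\end{proof}

Note that $\alpha^2r=o(1)$. For a seed $s$ and a node $u$, we define the \emph{depth}
\[
h_s(u)=r\,d_G(s,u)-\phi_s(u)\ge0.
\]
It measures how far $u$ lies inside the smallest graph ball around $s$ that contains it.

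\subsection{Seeds with small depth}
We want to show that seeds with depth of order $\ell$ occur at rate about $\ell/r$, in every direction and at every node. The first three lemmas concern a planar PPP.

\begin{lemma}\label{lem:mart}
Let $S$ be a rectangle with a side of length at least $r$ parallel to a unit vector $e$. Suppose that for all $s\in S$ the vector $s-x$ has length at least $3mr$ and is within $45^\circ$ of $e$. Let $F=|S|^{-1}\int_SD(x,s)\,ds$, and let $\F_L$ be generated by the nodes $z$ with $\ip{z-x}{e}\le L$. For $r\le L\le n^2$, w.o.p.
\[
\big|\E[F\mid\F_L]-\E F\big|=O\Big(\sqrt{L/r}\,\frac\gamma r\log n\Big).
\]
\end{lemma}
\begin{proof}
Take $x=0$ and $e=(1,0)$. Choose $0=L_0<\dots<L_J=L$ with gaps in $[r/2,r]$, and put $L_{-1}=-\infty$ and $\Delta=16m\gamma$. Fix $j\ge0$. Form $\Phi^\pm$ by keeping the nodes with $z_1\le L_{j-1}$, translating the nodes with $z_1>L_j$ by $\pm\Delta e$, and filling the region in between with an independent PPP. Then
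\[
\E[F(\Phi^\pm)\mid\F_{L_j}]=\E[F\mid\F_{L_{j-1}}].
\]

Suppose that $\Phi$ and $\Phi^\pm$ are dense. In a shortest walk from $x$ to $s$ in $\Phi$, keep the part before the block at $L_j$, translate the part after it by $-\Delta e$, and replace the block using Lemmas~\ref{lem:block}(c) and~\ref{lem:walk}. By Lemma~\ref{lem:block}(b), this is a walk in $\Phi^-$ from $x$ to $s-\Delta e$ with the same number of hops. The same operation leads from $\Phi^+$ to $\Phi$. With \eqref{eq:shift} we obtain
\[
F(\Phi^-)-O(\gamma/r)\le F(\Phi)\le F(\Phi^+)+O(\gamma/r).
\]

Since $0\le F\le n$, Markov's inequality shows that every increment of the martingale $\E[F\mid\F_{L_j}]$ is $O(\gamma/r)$ w.o.p. Truncate the increments at this bound and centre them again. W.o.p.\ this changes their sum by $n^{-\omega(1)}$, and Azuma's inequality gives the result.
\end{proof}

\begin{lemma}\label{lem:far}
W.o.p., for all $a,b$ and every point $z$ of a shortest walk from $a$ to $b$ with $|z-a|\ge r^3/2$, the vector $z-a$ is within angle $\beta/2$ of $b-a$.
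\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:mart} with $x=a$, a square of side $r$ around $b$, and $L=2|a-b|$, so that $F$ is $\F_L$-measurable. By \eqref{eq:lip} and a union bound over integer points, w.o.p.\ all $a,b$ satisfy
\[
\big|D(a,b)-g(|a-b|)\big|\le\varepsilon(|a-b|),\qquad\varepsilon(L):=\Big(1+\sqrt{L/r}\,\frac\gamma r\Big)\log^2n.
\]
For $|a-b|\le4mr$ this already follows from \eqref{eq:euclid}.

Let $z$ be an interior point of a shortest walk, and put $L=|a-b|$ and $L'=|a-z|+|z-b|\le2L$. Let $b'$ be the point at distance $L'$ from $a$ on the ray through $z$. As $|z-b'|=|z-b|$, we have $D(a,b')\le D(a,b)+O(\varepsilon(L))$. On the other hand, a shortest walk from $a$ to $b'$ passes a point whose distance from $a$ is in $[L,L+r]$. Hence $D(a,b')\ge D(a,b)+(L'-L)/r-O(\varepsilon(L))$. The angle $\theta$ between $z-a$ and $b-a$ thus satisfies
\[
(1-\cos\theta)|z-a|\le L'-L=O(r\varepsilon(L)).
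\]
If $|z-a|=\Omega(L)$ and $L=\Omega(r^3)$, this gives $\theta=O(\log n/r)$. Apply it to $O(\log n)$ initial parts of the walk, doubling the number of hops each time.
\end{proof}

Fix a point $x$, a unit vector $e$ and $\ell\in\{\delta,w\}$. Put $x_j=x-j\ell e$ and
\[
A=\{s:\ [\phi_s(x)+2\ell,\ \phi_s(x)+5\ell]\text{ contains a multiple of }r\}.
\]
The set $A$ does not depend on $e$. Let $\Phi$ be dense, let $R\le|s-x|\le3R$, and let $s-x$ be within angle $1/100$ of $e$. Lemma~\ref{lem:phase}(d) gives
\begin{equation}\label{eq:xj}
|\phi_s(x_j)-\phi_s(x)-j\ell|\le\ell/100\qquad(1\le j\le6).
\end{equation}
By Lemma~\ref{lem:phase}(a), $D(x_j,s)-D(x_i,s)\in\{0,1\}$ for $i<j$. The difference is $1$ if $[\phi_s(x_i)+3\gamma,\phi_s(x_j))$ contains a multiple of $r$, and only if $[\phi_s(x_i),\phi_s(x_j)+3\gamma]$ contains one. Consequently
\begin{equation}\label{eq:sandwich}
D(x_4,s)-D(x_3,s)\le\mathbf 1_A(s)\le D(x_6,s)-D(x_1,s).
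\end{equation}

\begin{lemma}\label{lem:cone}
Let $S=\{x+ae+be^\perp:R\le a\le2R,\ |b|\le\alpha R\}$. There is a random variable $Z\in[0,1]$, determined by the nodes in the cone with apex $x$, axis $e$ and half-angle $2\alpha$, such that $\E Z\ge\ell/(2r)$ and w.o.p.
\[
\frac{|A\cap S|}{|S|}=Z=O\big(\ell/r+r^{-1/3}\log^3n\big).
\]
\end{lemma}
\begin{proof}
For $s\in S$, define $\psi_s$ like $\phi_s(x)$, but allow only those nodes $z$ for which $z-x$ is within angle $\alpha$ of $s-x$, and within angle $\beta$ if $|z-x|>r^3$. Put $\psi_s=\infty$ if no walk is available. By Lemma~\ref{lem:phase}(c), and Lemma~\ref{lem:far} applied to the reversed route, w.o.p.\ all routes use only allowed nodes. Then $\psi_s=\phi_s(x)$ for all $s\in S$. Let $Z$ be the fraction of $S$ that satisfies the condition defining $A$ with $\psi_s$ in place of $\phi_s(x)$.

Let $F_j=|S|^{-1}\int_SD(x_j,s)\,ds$. Moving $x_i$ to $x_j$ has the same effect on the mean as shifting $S$ by $(j-i)\ell e$. Since $g(L)=(1+o(1))L/r$ for $L\ge R$, comparing the two end strips gives
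\[
\E F_j-\E F_i=(j-i+o(1))\,\ell/r.
\]
So \eqref{eq:sandwich} yields $\E Z\ge\ell/(2r)$.

Let $\F$ be generated by the nodes with $\ip{z-x}{e}\le r^3$. By \eqref{eq:sandwich}, and Lemma~\ref{lem:mart} for $F_1$ and $F_6$, w.o.p.
\[
\E[Z\mid\F]=O(\ell/r+\gamma\log n)=O\big(\ell/r+r^{-1/3}\log^3n\big).
\]
Cut $S$ into pieces by rays from $x$ at angular spacing $\beta$. Each piece contributes at most $O(\beta/\alpha)=O(r^{-1/3})$ to $Z$. Given $\F$, the contributions of pieces whose indices agree modulo $4$ depend on disjoint regions, so they are independent. Chernoff's bound for each residue class gives $Z=O(\E[Z\mid\F]+r^{-1/3}\log^2n)$ w.o.p.
\end{proof}

We now return to the torus.

\begin{lemma}\label{lem:seeds}
Let $(\tau,\ell)$ be $(1/100,\delta)$ or $(w/r,w)$. W.o.p., for every node $u$ and every unit vector $e$ there is a seed $s$ such that $s-u$ is within angle $3\tau$ of $e$ and
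\[
0.9R\le|s-u|\le3R,\qquad\ell/2\le h_s(u)\le7\ell.
\]
\end{lemma}
We call such a seed \emph{wide} in the first case and \emph{narrow} in the second.
\begin{proof}
Fix $x$ and $e$. For dense $\Phi$, only nodes within distance $10R$ of $x$ matter below, so we may use a planar PPP. Take $M=\Theta(\tau/\alpha)$ directions within angle $\tau/2$ of $e$, at spacing $5\alpha$. Lemma~\ref{lem:cone} gives disjoint rectangles $S_i$ and independent variables $Z_i$. Truncate them at their w.o.p.\ upper bound $z_{\max}$. Since $\tau\ell\ge\delta/100$ and $\tau\ge r^{-1/2}$,
\[
\frac{M\ell/r}{z_{\max}}=\Omega\Big(\min\Big\{\frac\tau\alpha,\frac{\tau\ell}{\log^6n}\Big\}\Big)=\Omega(\log^2n).
\]
Chernoff's bound shows that w.o.p.\ $\sum_iZ_i=\Omega(M\ell/r)$. By \eqref{eq:sandwich}, the set
\[
W=\Big\{s\in\bigcup_iS_i:\ D(x_1,s)<D(x_6,s)\Big\}
\]
then has area at least $a_0$, for a deterministic $a_0=\Omega(M\alpha R^2\ell/r)=\Omega(n\delta/r)$.

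The set $W$ depends on the nodes, so we expose it by breadth-first search, without capping $D$. Let $U_t$ be the set of points within $t$ hops of $x_1$ or $x_6$. The nodes in $U_{t-1}$ determine both $U_t$ and $W_t=\{s\in W:D(x_1,s)=t\}$, and $W_t\subseteq U_t\setminus U_{t-1}$. Given the search so far, $W_t$ therefore contains no seed with probability $e^{-\lambda_s|W_t|}$. Hence
\[
\prod_{t'\le t}e^{\lambda_s|W_{t'}|}\,\mathbf 1\{W_{t'}\text{ contains no seed}\}
\]
is a martingale with mean $1$. The probability that $|W|\ge a_0$ and $W$ contains no seed is thus at most $e^{-\lambda_sa_0}=e^{-\Omega(\log^2n)}$.

Let $s\in W$ be a seed and $t=D(x_1,s)$. By \eqref{eq:xj} and Lemma~\ref{lem:phase}(a), $tr-\phi_s(x)\in[0.9\ell,6.1\ell]$. A node $u$ within distance $1$ of $x$ has $\phi_s(u)=\phi_s(x)+O(1)$. So $d_G(s,u)=t$ and $h_s(u)\in[\ell/2,7\ell]$. We finish with a union bound over integer points $x$ and a $\tau$-net of directions $e$.
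\end{proof}

\subsection{Placements with the same answers}
\begin{definition}[typical placement]\label{def:typical}
Given the set of seeds, a placement is \emph{typical} if
\begin{enumerate}
\item[(T1)] it is dense;
\item[(T2)] for $\log n\le L\le30R$, and for every set of diameter at most $L$ that is a triangle or the intersection of two discs of radius at most $15R$, the number of nodes in the set differs from its area by at most $L\log n$;
\item[(T3)] every disc of radius $R/100$ contains a seed;
\item[(T4)] every node has a wide and a narrow seed in every direction.
\end{enumerate}
\end{definition}
The true placement is w.o.p.\ typical. For (T2) and (T3), apply Chernoff's bound to a polynomial family of sets that approximates the given ones from inside and outside up to area $1$. Property (T4) is Lemma~\ref{lem:seeds}.

We write $|uv|_X$ for the distance between $u$ and $v$ in a placement $X$.

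\begin{lemma}\label{lem:rigid}
There is a constant $C_0$ with the following property. Let $X$ and $Y$ be typical placements that give the same value $d_G(s,v)$ for every seed $s$ and node $v$. If $|uv|_Y\le r<|uv|_X$, then $|uv|_X-|uv|_Y\le C_0\delta$.
\end{lemma}
\begin{proof}
Steps 1--4 concern arbitrary nodes, and also hold with $X$ and $Y$ exchanged.

\medskip\noindent\emph{Step 1: if $|uv|_X\ge r+8w$, then $|uv|_Y>r$.}
It suffices to find a seed with $d_G(s,v)\ge d_G(s,u)+2$. We work in $X$. If $|uv|_X>R/20$, a seed near $u$ given by (T3) will do, by \eqref{eq:euclid}. Otherwise, take a narrow seed $s$ for $u$ in the direction of $u-v$. Lemma~\ref{lem:phase}(d) gives
\begin{equation}\label{eq:narrow}
\phi^X_s(v)-\phi^X_s(u)=(1+O(\delta/r))\,|uv|_X.
\end{equation}
This exceeds $r+7w\ge r+h^X_s(u)$. So $\phi^X_s(v)>r\,d_G(s,u)+r$, as required.

\medskip\noindent\emph{Step 2: if $|uv|_X=O(w)$, then $|uv|_Y=O(w)$.}
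By (T2), $u$ and $v$ have at least $\pi r^2-O(rw)$ common neighbours in $X$. By Step 1, in $Y$ these lie within distance $r+8w$ of both $u$ and $v$. By (T2), this lens has area at least $\pi r^2-O(rw)$, which forces $|uv|_Y=O(w)$.

\medskip\noindent\emph{Step 3: if $s,s'$ are seeds with $|ss'|_X\le8R$, then $|ss'|_Y=|ss'|_X+O(Rw/r)$.}
By \eqref{eq:euclid}, $|ss'|_Y\le9R$. Let $t=\lceil10R/r\rceil$, and count the nodes within $t$ hops of both seeds. This number is the same in $X$ and $Y$. By \eqref{eq:euclid} and (T2), in each placement it equals the area of the intersection of the discs of radius $tr$ around $s$ and $s'$, up to $O(R^2\gamma/r+R\log n)$. For distances up to $9R$, this area decreases at rate $\Omega(R)$ in the distance between the centres. The two distances thus differ by $O(R\gamma/r+\log n)=O(Rw/r)$.

\medskip\noindent\emph{Step 4: if $s$ is a seed with $R/2\le|su|_X\le4R$ and $h^X_s(u)=O(w)$, then $h^Y_s(u)\le h^X_s(u)+O(\delta)$.}
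Put $s_1=s$. In $X$, take wide seeds $s_2,s_3$ for $u$ in the directions at $\pm120^\circ$ from $s_1-u$. Write $t_i=d_G(s_i,u)$ and $h_i=h_{s_i}(u)$, and let $\theta_i$ be the unit vector from $s_i$ to $u$. Then $h_2^X,h_3^X\le7\delta$.

We first bound the depths in $Y$ crudely. By (T1) and Lemma~\ref{lem:phase}(a),(d), there is a node $z$ with $|uz|_X=O(w)$ and $d_G(s_i,z)>t_i$. Then $\phi^Y_{s_i}(z)>t_ir-3\gamma$, and $|uz|_Y=O(w)$ by Step 2. Lemma~\ref{lem:phase}(d) now gives $h_i^Y=O(w)$.

By Lemma~\ref{lem:phase}(b), it follows that $|s_iu|=t_ir+O(w+R\gamma/r)$ in both placements. With Step 3 and the cosine rule, the angles between the $\theta_i$ agree in $X$ and $Y$ up to $O(w/r)$.

In either placement, consider the triangle
\[
T(y_1,y_2,y_3)=\{z:\ip{z-u}{\theta_i}\le y_i\text{ for }i=1,2,3\}.
\]
Its area is $(\sum_i\kappa_iy_i)^2$ if this sum is non-negative, and otherwise it is empty. Here the $\kappa_i=\Theta(1)$ are positive smooth functions of the three angles, so $\kappa_i^Y=\kappa_i^X+O(w/r)$. Its diameter is of the order of the square root of its area.

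Within distance $O(w)$ of $u$, Lemma~\ref{lem:phase}(d) reads
\[
\phi_{s_i}(z)=t_ir-h_i+\ip{z-u}{\theta_i}+O(\delta).
\]
So for a large constant $C$, every node $z$ in the triangle of $Y$ with $y_i=h_i^Y-C\delta$ has $d_G(s_i,z)\le t_i$ for all $i$. It also has $|uz|_X=O(w)$, by Step 2. Hence it lies in the triangle of $X$ with $y_i=h_i^X+C'\delta$, for another constant $C'$. By (T2), the square root of the area of the first triangle exceeds that of the second by at most $O(\log n)$. Therefore
\[
\kappa_1^Yh_1^Y\le\sum_i\kappa_i^Yh_i^Y\le\sum_i\kappa_i^Xh_i^X+O(\delta)=\kappa_1^Xh_1^X+O(\delta).
\]
Since $h_1^X\,w/r=O(\delta)$, this proves Step 4.

\medskip\noindent\emph{Step 5: conclusion.}
Let $|uv|_Y\le r<|uv|_X$. By Step 1, $|uv|_X<r+8w$. In $X$, take a narrow seed $s$ for $v$ in the direction of $u-v$, and put $t=d_G(s,v)$. As in \eqref{eq:narrow},
\[
\phi^X_s(v)-\phi^X_s(u)=|uv|_X+O(\delta).
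\]
Since $h^X_s(v)\in[w/2,7w]$, we get $(t-1)r-\phi^X_s(u)\in[w/4,16w]$. So $d_G(s,u)=t-1$, and $u$ also has depth $O(w)$ in $X$.

Apply Step 4 to $u$ and to $v$, first from $X$ to $Y$ and then from $Y$ to $X$. Their depths, and hence their values of $\phi_s$, agree in the two placements up to $O(\delta)$. Finally, Lemma~\ref{lem:phase}(b), applied in $Y$ with the minimizer for $u$, gives $\phi^Y_s(v)-\phi^Y_s(u)\le|uv|_Y+O(\gamma)$. Thus $|uv|_X\le|uv|_Y+O(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
With high probability there are $O(n)$ nodes and $O(\sigma)$ seeds, and the true placement $X$ is typical. The first round then has $O(\sigma n)$ queries, and the algorithm finds a placement $Y$ because $X$ is a candidate. Apply Lemma~\ref{lem:rigid} in both directions. Every pair that is an edge in exactly one of $X$ and $Y$ satisfies $\big||uv|_Y-r\big|\le C_0\delta$. All such pairs are queried in the second round, so the output is correct. By (T2) for the discs of radii $r\pm2C_0\delta$, each node belongs to $O(r\delta)$ second-round queries. Their total number is $O(nr\delta)=O(nr^2\log^2n/\sigma)$.
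\end{proof}

\section{Conclusion}
For GRGs on the two-dimensional torus with $r\sim n^k$ and $0<k<1/2$, the bounds of Stegehuis and Weedage can be lowered to $\tilde O(n^{k+1})$ without adding a round, and no two-round algorithm has a smaller exponent. The trade-off also shows in which sense \simple is optimal. After a first round with polylogarithmically many queries per node, every two-round algorithm needs as many queries as there are edges, up to polylogarithmic factors.

Three questions remain open here. We have not shown that the placement in Algorithm~\ref{alg} can be found in polynomial time. We have not determined the power of $\log n$ in the complexity. Finally, Lemma~\ref{lem:list} uses that first-round queries are random pairs, so the exponent for three rounds requires a further idea.

\end{document}
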